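\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{mylemma}{Lemma}
\newtheorem{mytheorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\widehat{\mathbb E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}
\title{The Exact Generalization Rate of the Correlated Logistic Model with Elastic Net Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how the generalization error of the correlated logistic model (CorrLog) depends on the number $m$ of labels. Li, Xie, You, Bian and Tao stated that, on $n$ examples, its generalization gap is of order $n^{-1/2}$ uniformly in $m$. We show that this statement is false and replace it by the exact rate. For fixed regularization weights, with the $\ell_1$ weight positive and small enough, the worst-case expected gap over problems with at most $m$ labels is of order $\min\{1,m^2/n\}$. Fifteen features suffice for the lower bound. In addition, we prove that the same estimator does satisfy an $n^{-1/2}$ bound free of $m$ once the empirical margin is measured per flipped label. The constant in such a bound can be taken polynomial when the weight on the label correlations is proportional to $m$.
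\end{abstract}

\section{Introduction}
In multilabel classification (MLC), a predictor returns several binary labels at once, and it can profit from the dependence among them. CorrLog \cite{bian,li} couples $m$ logistic regressions through one parameter for each pair of labels. It is trained by regularized maximum pseudo likelihood estimation (MPLE). Since the number of pairs is quadratic in $m$, a basic question is how many examples these parameters cost. Below, we review the two relevant lines of work.

\begin{itemize}
\item \textit{By algorithmic stability:}
The bound of Bousquet and Elisseeff \cite{be} was sharpened in \cite{fv,bkz}, and Nguyen-Cung and Nguyen \cite{nn} removed the last factor $\log n$. Lower bounds for the class of all stable algorithms are studied in \cite{liulu,dewa}. These do not decide the rate of a given estimator. For structured prediction, Mustafa et al.\ \cite{mustafa} obtained a stability bound proportional to the squared norm of the joint feature map. For CorrLog that quantity is of order $m^2$.

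\item \textit{By uniform convergence:}
Margins scaled by the Hamming distance go back to Taskar et al.\ \cite{taskar}. The factor graph bounds of \cite{cortes,mustafa} apply to pairwise models, but they grow with the number of factors and the norm of the whole parameter vector. The subset loss bounds of \cite{wuzhu} grow polynomially in $m$. Logarithmic dependence on $m$ is obtained in \cite{zhang} for losses built from per-label scores, which do not involve joint decoding over pairwise terms.
\end{itemize}

\subsection{The Label-Independent Bound for CorrLog}
The main theorem of Li et al.\ \cite[Theorem 3]{li} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
\mathcal R_f\le\wt{\mathcal R}_f+\frac{32}{\gamma\lambda n}+\Big(\frac{64}{\gamma\lambda}+1\Big)\sqrt{\frac{\log(1/\delta)}{2n}},\qquad \lambda=\min(\lambda_1,\lambda_2),
\end{equation}
in the notation of Table \ref{tab}. The proof of their Theorem 1 bounds the sum of the squares of $m(m+1)/2$ nonnegative numbers from below by half the square of their sum. The correct constant is $2/(m(m+1))$, so the argument fails for $m\ge2$. This alone does not settle whether (\ref{eq:claim}) is true. In particular, one might expect the $\ell_1$ part of the elastic net to make the dependence on $m$ logarithmic.

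\subsection{Motivation and Organization}
We obtain the following results. 1) The worst-case expected gap is of order $\min\{1,m^2/n\}$ for every small fixed $\epsilon>0$ (Theorem \ref{th:main}). Hence the order claimed in (\ref{eq:claim}) holds for $m=\mathcal O(n^{1/4})$ and fails beyond that range. The upper bound is a standard stability calculation, and our main contribution is the lower bound. 2) Replacing one example changes the parameters attached to each single label by a controlled amount (Theorem \ref{th:stab}). 3) The left side of (\ref{eq:claim}) has bounds free of $m$ in terms of the empirical per-label margin (Theorem \ref{th:free}).

Section II defines the model and the two margins. Section III proves the upper bounds. Section IV gives a short counterexample to (\ref{eq:claim}) for $\epsilon=0$, and Section V proves the exact rate for the elastic net.

\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
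\caption{Main notation.}\label{tab}
\centering
\begin{tabular}{c||l}
\hline\hline
Notation & Description\\\hline
$\mathcal D$, $\En$ & training set of $n$ examples, and the average over it\\
$\mathcal D^k$ & $\mathcal D$ with its $k$-th example replaced\\
$\lambda_1,\lambda_2,\epsilon$ & elastic net weights\\
$\wt\Theta$, $\wt\Theta^k$ & MPLE on $\mathcal D$ and on $\mathcal D^k$\\
$f$, $g$, $\gamma$ & joint margin, per-label margin, and width of the ramp loss\\
$\mathcal R_f$, $\mathcal R_g$ & expected ramp losses of $\wt\Theta$\\
$\wt{\mathcal R}_f$, $\wt{\mathcal R}_g$ & empirical ramp losses of $\wt\Theta$\\
$\kappa$ & $1/\lambda_1+2(m-1)/\lambda_2$\\
\hline\hline
\end{tabular}
\end{table}

\section{Correlated Logistic Model}
\subsection{Regularized Pseudo Likelihood}
An example is a pair $z=(x,y)$ with $x\in\mathbb R^D$, $\|x\|\le1$ and $y\in\{-1,1\}^m$. Unmarked norms are Euclidean, and training examples are i.i.d. The parameter $\Theta=\{\beta,\alpha\}$ consists of vectors $\beta_i\in\mathbb R^D$ and numbers $\alpha_{ij}=\alpha_{ji}$, one for each pair $i<j$. CorrLog predicts a maximizer over $y$ of the score
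\[
A(x,y;\Theta)=\sum_i y_i\beta_i^Tx+\sum_{i<j}\alpha_{ij}y_iy_j=\ip{\Theta}{\Psi(x,y)},
\]
where $\Psi(x,y)$ lists the $y_ix$ and the $y_iy_j$. Put
\[
s_i(z;\Theta)=\beta_i^Tx+\sum_{j\ne i}\alpha_{ij}y_j,\qquad r_i(z;\Theta)=y_i-\tanh s_i(z;\Theta)\in[-2,2].
\]
The negative log pseudo likelihood of $z$ is $L_z(\Theta)=\sum_i(\log(2\cosh s_i)-y_is_i)$, and
\begin{equation}\label{eq:grad}
-\nabla_{\beta_i}L_z=r_ix,\qquad-\partial_{\alpha_{ij}}L_z=r_iy_j+r_jy_i .
\end{equation}
For $\lambda_1,\lambda_2>0$ and $\epsilon\ge0$, the estimator $\wt\Theta$ of \cite{li} is the unique minimizer of
\[
F_{\mathcal D}(\Theta)=\En L_z(\Theta)+\lambda_1\sum_i(\|\beta_i\|^2+\epsilon\|\beta_i\|_1)+\lambda_2\sum_{i<j}(\alpha_{ij}^2+\epsilon|\alpha_{ij}|).
\]
We write $\|\Theta\|_\lambda^2=\lambda_1\|\beta\|^2+\lambda_2\|\alpha\|^2$, and $\|\cdot\|_*$ for the dual norm.

\subsection{Two Margins}
With $d_H$ the Hamming distance, define
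\[
f(z;\Theta)=\min_{y'\ne y}\big(A(x,y;\Theta)-A(x,y';\Theta)\big),\qquad
g(z;\Theta)=\min_{y'\ne y}\frac{A(x,y;\Theta)-A(x,y';\Theta)}{d_H(y,y')}.
\]
The loss of \cite{li} is $\ell_f=\min\{1,(1-f/\gamma)_+\}$, and $\ell_g$ is defined in the same way from $g$. Both losses equal $1$ unless $y$ is the unique prediction. Moreover $\ell_f\le\ell_g$, with equality when $\alpha=0$. If $y'$ differs from $y$ on the set $I$, then
\begin{equation}\label{eq:flip}
A(x,y;\Theta)-A(x,y';\Theta)=2\sum_{i\in I}y_i\Big(\beta_i^Tx+\sum_{j\notin I}\alpha_{ij}y_j\Big).
\end{equation}

\section{Generalization Analysis}
The analysis has two steps. We first measure the effect of one example, both on the whole parameter and on each label. We then convert these estimates into generalization bounds. All proofs in this section also allow different values of $\epsilon$ for $\beta$ and $\alpha$.

\subsection{The Stability of MPLE}
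\begin{mylemma}\label{lem:mono}
Restrict $F_{\mathcal D}$ to the parameters supported on a fixed set of coordinates. Let $\wh\Theta$ be the minimizer of this restriction, and let $\zeta$ be a subgradient of it at $\Theta$. Then
\[
\|\wh\Theta-\Theta\|_\lambda\le\tfrac12\|\zeta\|_*,\qquad \En\|r(z;\wh\Theta)-r(z;\Theta)\|^2\le\tfrac18\|\zeta\|_*^2 .
\]
\end{mylemma}
\begin{proof}
We have $(\tanh s-\tanh s')(s-s')\ge(\tanh s-\tanh s')^2$, and the subdifferential of the $\ell_1$ norm is monotone. Pairing the difference of the subgradients $0$ and $\zeta$ with $\Delta=\wh\Theta-\Theta$ therefore gives
\[
2\|\Delta\|_\lambda^2+\En\|r(z;\wh\Theta)-r(z;\Theta)\|^2\le-\ip\zeta\Delta\le\|\zeta\|_*\|\Delta\|_\lambda .
\]
Both claims follow.
\end{proof}

\begin{mytheorem}\label{th:stab}
Let $\Delta=\wt\Theta-\wt\Theta^k$. For all $x,y,y'$,
\begin{equation}\label{eq:stab}
\|\Delta\|_\lambda\le\frac{2\sqrt{m\kappa}}n,\qquad |\ip{\Delta}{\Psi(x,y)-\Psi(x,y')}|\le\frac{4m\kappa}n .
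\end{equation}
These two bounds also hold for the minimizers over any fixed set of coordinates. Furthermore, for every label $i$,
\begin{equation}\label{eq:row}
\|\Delta\beta_i\|+\sum_{j\ne i}|\Delta\alpha_{ij}|\le\frac{\kappa\,(3+\sqrt{m/\lambda_2})}{n}.
\end{equation}
\end{mytheorem}
\begin{proof}
Suppose $z^{(k)}$ is replaced by $z'$. Then $\zeta=\frac1n\nabla(L_{z^{(k)}}-L_{z'})(\wt\Theta^k)$ is a subgradient of $F_{\mathcal D}$ at $\wt\Theta^k$. By (\ref{eq:grad}), $\|\nabla L_z\|_*^2\le4m\kappa$, so $\|\zeta\|_*\le4\sqrt{m\kappa}/n$. Also $\|\Psi(x,y)-\Psi(x,y')\|_*^2\le4m\kappa$. Lemma \ref{lem:mono} now gives (\ref{eq:stab}), with or without a restriction of the coordinates. It also gives
\begin{equation}\label{eq:res}
\En\|\Delta r\|^2\le2m\kappa/n^2,
\end{equation}
where $\Delta r=r(z;\wt\Theta)-r(z;\wt\Theta^k)$.

Next, let $N_i^2=\lambda_1\|\Delta\beta_i\|^2+\lambda_2\sum_{j\ne i}(\Delta\alpha_{ij})^2$. We repeat the pairing in Lemma \ref{lem:mono} using only the coordinates $\beta_i$ and $(\alpha_{ij})_{j\ne i}$. This is allowed because the penalty is separable. The corresponding part of $\zeta$ has dual norm at most $4\sqrt{2\kappa}/n$. Hence, by (\ref{eq:grad}),
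\[
2N_i^2\le\frac{4\sqrt{2\kappa}}nN_i+\En[\Delta r_i\,s_i(z;\Delta)]+\sum_{j\ne i}\Delta\alpha_{ij}\,\En[\Delta r_j\,y_i].
\]
The middle term is nonpositive because $\tanh$ is increasing. By Cauchy--Schwarz and (\ref{eq:res}), the last term is at most $N_i\sqrt{2m\kappa/\lambda_2}/n$. Thus $N_i\le\sqrt{\kappa/2}\,(4+\sqrt{m/\lambda_2})/n$. The left side of (\ref{eq:row}) is at most $\sqrt\kappa N_i$.
\end{proof}

\subsection{Generalization Bounds}
Consider a symmetric learning rule with a loss $\ell\in[0,1]$. Given the first $n-1$ examples, let $\Theta_z$ be its output when the last example is $z$. By exchangeability, its expected gap equals
\begin{equation}\label{eq:ghost}
\E[\ell(z;\Theta_{z'})-\ell(z;\Theta_z)],
\end{equation}
where $z,z'$ are independent examples \cite{be}. Suppose that replacing one example changes the loss at every point by at most $b$. Then, by \cite[Corollary 1]{nn}, with probability at least $1-\delta$ the absolute gap is at most
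\begin{equation}\label{eq:nn}
e\big(33\,b\,\Lambda+\sqrt{2\Lambda/n}\big),\qquad\Lambda=\log(e^2/\delta).
\end{equation}
The earlier result \cite{bkz} could be used instead, at the cost of a factor of order $\log n$ in the first term.

\begin{mytheorem}\label{th:upper}
For every distribution, $\E[\mathcal R_f-\wt{\mathcal R}_f]\le4m\kappa/(\gamma n)$. With probability at least $1-\delta$,
\[
|\mathcal R_f-\wt{\mathcal R}_f|\le\frac{360\,m\kappa\,\Lambda}{\gamma n}+4\sqrt{\frac\Lambda n}.
\]
\end{mytheorem}
\begin{proof}
By (\ref{eq:stab}), we may take $b=4m\kappa/(\gamma n)$ for $\ell_f$. Apply (\ref{eq:ghost}) and (\ref{eq:nn}).
\end{proof}

The next theorem bounds the same error $\mathcal R_f$ in terms of the empirical per-label margin.

\begin{mytheorem}\label{th:free}
For every distribution and all $m,\lambda_1,\lambda_2,\epsilon$, each of the following holds with probability at least $1-\delta$:
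\begin{align}
\mathcal R_f\le\mathcal R_g&\le\En\,\mathbf 1\{g(z;\wt\Theta)<2\gamma\}+\frac{6\exp(50/(\gamma\lambda_1)^2)}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}},\label{eq:free1}\\
\mathcal R_f\le\mathcal R_g&\le\wt{\mathcal R}_g+\frac{180\,\kappa\,(3+\sqrt{m/\lambda_2})\,\Lambda}{\gamma n}+4\sqrt{\frac\Lambda n}.\label{eq:free2}
\end{align}
\end{mytheorem}
\begin{proof}
By (\ref{eq:flip}) and (\ref{eq:row}), we may take $b=2\kappa(3+\sqrt{m/\lambda_2})/(\gamma n)$ for $\ell_g$. This gives (\ref{eq:free2}).

For (\ref{eq:free1}), we smooth the predictor by Gaussian noise, as in \cite{cohen}, and use the change of measure familiar from the dual Sudakov inequality \cite{lt}. Let $G$ be standard Gaussian in $\mathbb R^D$. Optimality gives $\wt\beta_i=T(w_i)/(2\lambda_1)$, where $w_i=\En[r_ix]$ and $T$ is coordinatewise soft thresholding at $\lambda_1\epsilon$. The map $T$ is odd and $1$-Lipschitz. By the Sudakov--Fernique inequality \cite{vershynin}, applying a $1$-Lipschitz map to a finite set of vectors $w$ does not increase $\E\max_w w^TG$. Applied to $\{\pm w_i\}$, this gives, for every training set,
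\[
\E_G\max_i|\wt\beta_i^TG|\le\frac1{2\lambda_1}\E_G\max_i|w_i^TG|\le\frac1{\lambda_1}\En\,\E_G|x^TG|\le\frac{0.8}{\lambda_1}.
\]
Write $g(x,y)$ for the margin of $\wt\Theta$, defined for all $x\in\mathbb R^D$, and put $t=\gamma\lambda_1/10$. By (\ref{eq:flip}), $|g(x+tG,y)-g(x,y)|\le2t\max_i|\wt\beta_i^TG|$. By Markov's inequality, this is less than $\gamma/2$ with probability at least $2/3$.

The sets $U_y=\{v:g(tv,y)>3\gamma/2\}$ are disjoint. The function $h(x,y)=\Pr_G(G+x/t\in U_y)$ is at least $2/3$ if $g(x,y)\ge2\gamma$, and at most $1/3$ if $g(x,y)\le\gamma$. With $\psi(v)=\min\{1,(2-3v)_+\}$, we obtain
\[
\ell_g\le\psi(h)\le\mathbf 1\{g<2\gamma\}.
\]
Moreover, $h(x,y)=\E_G[\mathbf 1_{U_y}(G)k_x(G)]$, where $k_x(G)=\exp(x^TG/t-\|x\|^2/(2t^2))$. Take the direct sum of one Gaussian $L^2$ space for each $y$. In this Hilbert space, $h(x,y)$ is the inner product of $(\mathbf 1_{U_{y'}})_{y'}$ with the vector that has $k_x$ in position $y$ and zero elsewhere. The first vector has norm at most $1$ by disjointness. The second does not depend on the training set and has norm at most $B=\exp(1/(2t^2))$.

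The Rademacher bound for linear classes \cite{mrt} states that, with probability at least $1-\delta$, all such $h$ satisfy
\[
\E\psi(h)\le\En\psi(h)+2\,\mathrm{Lip}(\psi)B/\sqrt n+\sqrt{\log(1/\delta)/(2n)}.
\]
Since $\mathrm{Lip}(\psi)=3$, this proves (\ref{eq:free1}).
\end{proof}

\noindent\textbf{Remark 1} The remainder in (\ref{eq:free1}) involves none of $m$, $D$, $\lambda_2$ and $\epsilon$. Its constant is very large, so its value is qualitative. If $\lambda_2\ge\mu m$, the remainder in (\ref{eq:free2}) is at most
\[
180\Big(\frac1{\lambda_1}+\frac2\mu\Big)\big(3+\mu^{-1/2}\big)\frac{\Lambda}{\gamma n}+4\sqrt{\frac\Lambda n}.
\]
This is also free of $m$. Unlike in (\ref{eq:claim}), the margin and the regularization weights enter only the term of order $1/n$. Any $\mu>0$ is allowed, so no weak coupling assumption is made.

\section{Toy Example}
We illustrate the failure of (\ref{eq:claim}) with $\epsilon=0$. Let $y=(1,\dots,1)$ always, and let $x$ be uniform on the standard basis of $\mathbb R^D$. With probability at least $1-n^2/D$, the training instances are distinct. In that case the optimality conditions are solved by
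\[
\wt\beta_i=\frac r{2\lambda_1n}\sum_lx^{(l)},\qquad\wt\alpha_{ij}=\frac r{\lambda_2},\qquad\text{where}\quad r=1-\tanh s,\quad s=r\Big(\frac1{2\lambda_1n}+\frac{m-1}{\lambda_2}\Big).
\]
At a training instance, flipping $d$ labels lowers the score by $dr/(\lambda_1n)+2d(m-d)r/\lambda_2$. This is concave in $d$, so $f=\min\{2s,\,mr/(\lambda_1n)\}$. At an unseen instance, $y$ and $-y$ tie, so $\mathcal R_f\ge1-n/D$.

Let $m\to\infty$ with the other parameters fixed. The equation for $s$ forces $s\to\infty$, and hence $mr\to\infty$. Eventually $\wt{\mathcal R}_f=0$, which contradicts (\ref{eq:claim}) for large $n$ and $D$.

If instead $\lambda_2=\mu m$ and $m\ge2$, then $r$ and $s$ are bounded below in terms of $\lambda_1$ and $\mu$. For large $D$ the gap is of order $\min\{1,m/n\}$, which matches Theorem \ref{th:upper}. Thus $\wt{\mathcal R}_g$ cannot be replaced by $\wt{\mathcal R}_f$ in (\ref{eq:free2}).

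\section{Lower Bound for the Elastic Net}
The toy example disappears under a fixed $\ell_1$ penalty, which removes its small coefficients. We now build a problem on which the elastic net keeps order $m^2$ pairwise weights positive. One example moves these weights by order $1/n$, and the movements add up in its own margin. A locally testable code ensures that a single competing label vector determines that margin.

Throughout, $C$ denotes absolute constants, and $K$ denotes constants depending only on $\lambda_1,\lambda_2,\gamma$. Both may change from line to line. We fix $0<\epsilon\le\epsilon_0(\lambda_1,\lambda_2)$, with $\epsilon_0$ chosen in Lemma \ref{lem:dist}. We then choose positive numbers $\theta$, $\eta$ and $p$, in this order, each sufficiently small in terms of $\lambda_1,\lambda_2,\gamma,\epsilon$ and the earlier choices. Finally, $M=2^{6q}$ with $q$ an integer, and both $M$ and $n/M^2$ exceed a constant depending only on $\lambda_1,\lambda_2,\gamma,\epsilon,\theta,\eta,p$.

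\subsection{A Code for the Labels}
We use two known facts. First, if $h:\mathbb F_2^k\to\{-1,1\}$ violates a fraction $\varphi$ of the equations $h(a)h(b)h(a+b)=1$, then it differs from some character on at most a fraction $\varphi$ of the points \cite{blr,bchks}. Second, on any number of vertices there is an \emph{expander}: a graph of degree at most $C$ in which every set $I$ of at most half the vertices has at least $|I|/C$ outgoing edges \cite{dinur}. The degree reduction below is that of \cite{py,dinur}. It was applied to the Hadamard code in \cite{eldar}.

Let $W=\mathbb F_2^{6q}=W_1\oplus W_2$, where the summands use the first and the last $3q$ coordinates, and let $\chi_a(u)=(-1)^{a\cdot u}$. Divide the coordinates into six consecutive blocks of length $q$, and let $a_{jk}$ be the $k$-th unit vector of block $j$. Define
\[
\xi_j(u)=\sum_{k=1}^q2^{-k}\chi_{a_{jk}}(u),\qquad1\le j\le6 .
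\]
Then $\xi$ is a bijection onto a grid in $(-1,1)^6$ with $2^q$ points per side and spacing $2^{1-q}$. Consequently,
\begin{equation}\label{eq:grid}
\|\xi(u)-\xi(u')\|^2\ge M^{-1/3}\ \ (u\ne u'),\qquad\sum_{u:\,u\ne u'}\|\xi(u)-\xi(u')\|^{-4}\le C2^{4q}\sum_{k\le2^q}k^5k^{-4}\le CM .
\end{equation}

A \emph{module} encodes a seed $(u,\sigma)\in W\times\{-1,1\}$. We first list its variables, their intended values, and its checks.
\begin{itemize}
\item There are variables $h_a=\chi_a(u)$ for $a\in W$. The checks are $h_ah_bh_{a+b}=1$ for $(a,b)$ in $W_1^2$, in $W_2^2$ and in $W_1\times W_2$.
\item For each $j,k$, there are $2^{1-k}M$ \emph{linear variables} of block $j$ with value $\chi_b(u)$, where $b=a_{jk}$. For each $j$ and ordered pair $(k,l)$, there are $2^{-k-l}M$ \emph{quadratic variables} with value $\chi_b(u)$, where $b=a_{jk}+a_{jl}$. Each such variable $v$ has one check $vh_ah_{a+b}=1$. Within each group, $a$ runs evenly through the summand $W_\nu$ containing block $j$. This is possible because all group sizes are multiples of $\sqrt M$.
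\item There are variables $t_a=\sigma\chi_a(u)$ for $a\in W$. For each edge $ab$ of an expander on $W$, there is a variable $v_{ab}=\chi_{a+b}(u)$, with checks $v_{ab}h_ah_b=1$ and $v_{ab}t_at_b=1$.
\end{itemize}
The intended values of the linear variables of block $j$ sum to $2M\xi_j(u)$. Those of its quadratic variables sum to $M\xi_j(u)^2$.

We now turn variables into labels. Each variable is replaced by a \emph{cloud}, with one label for each of its occurrences in a check. The cloud of each $t_a$ gets one further label, called a \emph{parent}. One label of the cloud of $t_0$, other than its parent, is called the \emph{switch}. We impose three kinds of penalties.
\begin{itemize}
\item Each cloud carries an expander, and each of its edges $ij$ has penalty $(y_i-y_j)^2/4$.
\item A check on labels $y_i,y_j,y_k$ gets a new auxiliary label $w$ and the penalty $(y_i+y_j+y_k-1-2w)^2/4$. If the check holds, exactly one value of $w$ makes this zero. In every other case it is at least $1$.
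\item For $a=(a',a'')\in W$, with $a',a''\in\mathbb F_2^{3q}$, let $\omega_a=(-1)^{a'\cdot a''}$. A new \emph{output} label $o_a$ has penalty $(o_a-\omega_ay_i)^2/4$, where $i$ is the parent in the cloud of $t_a$.
\end{itemize}
Each seed determines a labeling with zero penalty, which we call its \emph{codeword}. Its outputs are $o_a=\omega_a\sigma\chi_a(u)$. Summing first over $a''$ shows that $\sum_ao_a=\pm\sqrt M$. The module has at most $CM$ labels, and each label appears in at most $C$ penalties.

\begin{mylemma}\label{lem:code}
Let $V$ be the sum of the penalties, multiplied by a sufficiently large absolute constant. Then $V(y)$ is at least ten times the Hamming distance from $y$ to the nearest codeword.
\end{mylemma}
\begin{proof}
First consider an assignment of the variables that violates $N$ checks. By the linearity test, there is $u$ such that, for each $\nu$, at most $N/\sqrt M$ of the variables $h_a$ with $a\in W_\nu$ differ from $\chi_a(u)$. Each of these occurs at most $C\sqrt M$ times, so together they have at most $CN$ occurrences.

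Every remaining variable occurs at most $C$ times. Each remaining $h_a$, and each linear or quadratic variable, has its own check whose other two entries are $h$ variables indexed in $W_1\cup W_2$. Hence at most $CN$ of them are wrong. The checks $v_{ab}h_ah_b=1$ then show that at most $CN$ of the $v_{ab}$ are wrong. It follows that $t_a\chi_a(u)\ne t_b\chi_b(u)$ on at most $CN$ edges. By expansion, $t_a\chi_a(u)$ equals its majority value $\sigma$ for all but $CN$ indices. Thus at most $CN$ occurrences disagree with the seed $(u,\sigma)$.

Now suppose a labeling has $N$ nonzero penalties. Give each variable the majority value of its cloud. By expansion, at most $CN$ labels disagree with their majority. Each label is in at most one check, so this assignment violates at most $CN$ checks. By the first part, at most $CN$ cloud labels disagree with some codeword. An auxiliary or output label is correct whenever its penalty vanishes and the other labels in that penalty are correct. The total distance is therefore at most $CN$.
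\end{proof}

\subsection{The Target Model}
We take two modules, so that $2M\le m\le CM$. Let $O$ be the set of their $2M$ outputs. A \emph{coded example} has seeds $(u_1,\sigma_1)$ and $(u_2,\sigma_2)$. Its label vector consists of the two codewords, and its instance is
\[
x=\tfrac14\big(1,\xi(u_1),\sigma_1,\xi(u_2),\sigma_2\big)\in\mathbb R^{15}.
\]
Let $P_1$ be the law of a coded example with independent uniform seeds. For a coded example $z=(x,y)$, let $\bar z=(\bar x,\bar y)$ be the coded example obtained by reversing $\sigma_2$.

For a labeling $y'$, let $\Phi_\nu(x,y')$ be the sum, over the six blocks $j$ of module $\nu$, of $\xi_j(u_\nu)$ times the sum of the linear labels minus the sum of the quadratic labels. On a codeword with seed $(u'_\nu,\sigma'_\nu)$, it equals
$M\|\xi(u_\nu)\|^2-M\|\xi(u_\nu)-\xi(u'_\nu)\|^2$.
Let $V_\nu$ be the penalty of module $\nu$ and $i_\nu$ its switch. Define $\Theta^*$ by reading off coefficients in
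\begin{equation}\label{eq:target}
A(x,y';\Theta^*)=\mathrm{const}+\theta\Big[\sum_{\nu=1}^2\big(\Phi_\nu(x,y')-V_\nu(y')\big)+\sigma_1y'_{i_1}+\tfrac12\sigma_2y'_{i_2}+\frac1{100M}\sum_{i<j\text{ in }O}y'_iy'_j\Big].
\end{equation}
Linear terms with constant coefficients are carried by the first feature.

Let $\mathcal S$ be the support of $\Theta^*$. It consists of all pairs in $O$ and of further coordinates, which we call \emph{sparse}. Each label is involved in at most $C$ sparse coordinates, and $\beta_i^*=0$ for outputs and parents. In particular,
\begin{equation}\label{eq:small}
|s_i(z;\Theta^*)|\le C\theta\quad\text{for all $i$ and all examples $z$}.
\end{equation}

The next lemma shows that $\bar y$ is the closest competitor of $y$ for parameters near $\Theta^*$.

\begin{mylemma}\label{lem:margin}
Fix $\Theta$ supported on $\mathcal S$ with $\|\Theta-\Theta^*\|\le\eta$. With probability at least $1-C\eta$ over $z\sim P_1$, the difference $A(x,y;\Theta)-A(x,y';\Theta)$ lies in $[0.8\theta,1.2\theta]$ for $y'=\bar y$, and is at least $1.8\theta$ for all $y'\notin\{y,\bar y\}$.
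\end{mylemma}
\begin{proof}
Let $y''$ be a pair of codewords nearest to $y'$, with seeds $(u'_\nu,\sigma'_\nu)$. Put
\[
d=d_H(y',y''),\qquad\rho=M\sum_\nu\|\xi(u_\nu)-\xi(u'_\nu)\|^2 .
\]
By (\ref{eq:grid}), either $\rho=0$ or $\rho\ge M^{2/3}$. The last term in the bracket of (\ref{eq:target}) equals $((\sum_{O}y'_i)^2-2M)/(200M)$. It varies by at most $1/50$ among pairs of codewords, and by at most $d/25$ between $y'$ and $y''$. The terms $\Phi_\nu$ and the switch terms together change by at most $2d$ between $y'$ and $y''$. Lemma \ref{lem:code} thus gives
\begin{equation}\label{eq:pop}
A(x,y;\Theta^*)-A(x,y';\Theta^*)\ge\theta\big(7d+\rho+2\cdot\mathbf 1\{\sigma'_1\ne\sigma_1\}+\mathbf 1\{\sigma'_2\ne\sigma_2\}-\tfrac1{50}\big).
\end{equation}
For $y'=\bar y$, the left side is within $\theta/50$ of $\theta$.

Let $\Delta=\Theta-\Theta^*$, and let $Z$ be the symmetric matrix, with zero diagonal, of its entries on pairs in $O$. Its Frobenius norm is at most $\sqrt2\eta$. Let $o_\nu(u)\in\mathbb R^O$ equal $(\omega_a\chi_a(u))_a$ on module $\nu$ and zero on the other module. By orthogonality of characters, $\sum_u\|Zo_\nu(u)\|^2\le2M\eta^2$. We claim that the following hold with probability at least $1-C\eta$:
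\begin{itemize}
\item[(i)] $\|Zo_\nu(u_\nu)\|\le\sqrt\eta$ for both $\nu$;
\item[(ii)] $\|Zo_\nu(u')\|\le\sqrt{\eta M}\,\|\xi(u_\nu)-\xi(u')\|^2$ for both $\nu$ and all $u'\ne u_\nu$;
\item[(iii)] $|\ip\Delta{\Psi(x,y)-\Psi(x,y'')}|\le\sqrt\eta$ for the three $y''$ obtained by reversing $\sigma_1$, $\sigma_2$ or both.
\end{itemize}
Markov's inequality gives (i). By a union bound and (\ref{eq:grid}), (ii) fails for a given $\nu$ with probability at most
\[
\frac1M\sum_{u'}\sum_{u\ne u'}\frac{\|Zo_\nu(u')\|^2}{\eta M\|\xi(u)-\xi(u')\|^4}\le C\eta .
\]

For (iii), consider the coordinates of $\Psi(x,y)-\Psi(x,y'')$ in $\mathcal S$ as functions of the seeds. Only three types can be nonzero. A pair of outputs from different modules gives a multiple of $\sigma_1\sigma_2\chi_a(u_1)\chi_b(u_2)$. A switch paired with its feature $\sigma_\nu$ gives a constant. A monomial in the penalty of a check $v_{ab}t_at_b=1$ gives an odd function of $(t_a,t_b)$, which is a linear combination of $\sigma_\nu\chi_a(u_\nu)$ and $\sigma_\nu\chi_b(u_\nu)$. Thus every coordinate is a bounded combination of at most two characters of the seeds, and every character appears in at most $C$ coordinates. By Parseval's identity, the inner product in (iii) has second moment at most $C\eta^2$. Markov's inequality proves the claim.

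Assume (i)--(iii). Then $\|Zy''_O\|\le\sqrt\eta\,(2+\rho/\sqrt M)$. Changing $k$ labels changes the sparse part of $A(x,\cdot\,;\Delta)$ by at most $C\eta\sqrt k$. Since $\sqrt d\le\min\{d,C\sqrt M\}$,
\[
|A(x,y';\Delta)-A(x,y'';\Delta)|\le C\eta\sqrt d+2\sqrt d\,\|Zy''_O\|+C\eta d\le C\sqrt\eta\,(d+\rho).
\]
If $\rho>0$, then $\rho\ge\sqrt M$, and
\[
|A(x,y'';\Delta)-A(x,y;\Delta)|\le C\sqrt M\big(\eta+\|Zy''_O\|+\|Zy_O\|\big)\le C\sqrt\eta\,\rho .
\]
If $\rho=0$, this last difference is at most $\sqrt\eta$ by (iii). Passing from $\Theta^*$ to $\Theta$ therefore changes the left side of (\ref{eq:pop}) by at most $C\sqrt\eta\,(1+d+\rho)$. The lemma follows once $C\sqrt\eta\le\theta/10$.
\end{proof}

\subsection{The Data Distribution}
We next mix $P_1$ with a second distribution, chosen so that MPLE learns approximately $\Theta^*$.

\begin{mylemma}\label{lem:dist}
There is a distribution $P_0$ such that $P=(1-p)P_0+pP_1$ has the following properties.
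\begin{itemize}
\item[(a)] The expected objective $\E F_{\mathcal D}$, restricted to $\mathcal S$, has a subgradient at $\Theta^*$ of norm at most $Cp$.
\item[(b)] For coordinates outside $\mathcal S$, $\E_{P_0}y_ix_k=0$ and $|\E_{P_0}y_iy_j|\le\lambda_2\epsilon/8$.
\item[(c)] Under $P_0$, the $2M$ parents are independent uniform signs, independent of $x$.
\end{itemize}
\end{mylemma}
\begin{proof}
Introduce one unknown for each sparse coordinate, and one unknown $\mu_O$ shared by all pairs in $O$. Give them the central values
\[
\mu^\beta_{ik}:\ 4\lambda_1\epsilon\sign\beta^*_{ik},\qquad\mu^\alpha_{ij}:\ \tfrac12\lambda_2\epsilon\sign\alpha^*_{ij},\qquad\mu_O:\ \tfrac12\lambda_2\epsilon .
\]
Let each unknown range between one half and three halves of its central value. This defines a box.

Let $N_0,\dots,N_{15}$ be independent standard Gaussians. Put $w_{ik}=\sin(\pi\mu^\beta_{ik}/2)$ on $\mathcal S$, $w_{ik}=0$ elsewhere, and $w_0^2=\sin(\pi\mu_O/2)$. Define $P_0$ by
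\[
x_k=\tfrac14\sign N_k,\qquad y_i=\sign G_i,\qquad G_i=\sum_{k=1}^{15}w_{ik}N_k+w_0\mathbf 1\{i\in O\}N_0+G'_i .
\]
Here $G'$ is an independent centered Gaussian vector. Its covariance is $\sin(\pi\mu^\alpha_{ij}/2)-\sum_kw_{ik}w_{jk}$ on sparse pairs and zero on other pairs, and its variances make each $G_i$ standard. For $\epsilon\le\epsilon_0$, this matrix is strictly diagonally dominant with positive diagonal. Thus $P_0$ exists and depends continuously on the unknowns.

The signs of two standard jointly Gaussian variables with correlation $v$ have correlation $\frac2\pi\arcsin v$. On $\mathcal S$, therefore, $4\E_{P_0}y_ix_k$ and $\E_{P_0}y_iy_j$ equal the corresponding unknowns. Outside $\mathcal S$, the first is zero and the second has absolute value at most $C(\lambda_1\epsilon)^2$. This gives (b) for small $\epsilon_0$. Parents have $w_{ik}=0$, and no sparse pair joins two of them, which gives (c).

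For $i\in O$, the value $s_i(z;\Theta^*)$ is $\frac\theta{100M}\sum_{j\in O\setminus\{i\}}y_j$ plus a multiple of the parent of $i$. The absolute value of that multiple does not depend on $i$. Under $P_0$, the outputs are exchangeable, and the parent of $i$ is a uniform sign independent of the other outputs. Hence $\E_{P_0}\partial_{\alpha_{ij}}L_z(\Theta^*)$ is the same for all pairs in $O$.

We require the derivative of $\E F_{\mathcal D}$ at $\Theta^*$ to vanish on each sparse coordinate. On pairs in $O$, we require it to vanish after omitting the term $p\,\E_{P_1}\partial_{\alpha_{ij}}L_z$. By the previous paragraph, the latter is a single equation. By (\ref{eq:grad}) and (\ref{eq:small}), each equation says that its unknown equals its central value plus a continuous function of the unknowns, bounded by $K(\theta+p)$. For small $\theta$ and $p$, these right sides map the box into itself. Brouwer's theorem provides a solution.

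It remains to bound the omitted term. On coded examples, $|\sum_{O}y_j|\le2\sqrt M$. So, for $i\in O$, we have $r_i=\bar ry_i+b_i$ with $\bar r$ constant and $|b_i|\le\theta/(50\sqrt M)$. The outputs are orthonormal in $L^2(P_1)$. By Bessel's inequality,
\[
\sum_{i\in O}\sum_{j\in O\setminus\{i\}}(\E_{P_1}r_iy_j)^2\le\sum_{i\in O}\E_{P_1}b_i^2\le\theta^2 .
\]
The omitted term thus has norm at most $Cp$, which proves (a).
\end{proof}

From now on, examples are drawn from $P$. Let $\wh\Theta$ minimize $F_{\mathcal D}$ over parameters supported on $\mathcal S$. Call $\mathcal D$ \emph{regular} if $\|(\En-\E)\nabla L_z(\Theta^*)\|\le p$ and the empirical means of all $y_iy_j$ and $y_ix_k$ are within $p$ of their expectations. We have $\|\nabla L_z\|\le CM$, so the first norm has mean at most $CM/\sqrt n\le p/2$. By the inequalities of McDiarmid and Hoeffding, the probability $\delta_0$ that $\mathcal D$ is not regular satisfies
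\begin{equation}\label{eq:irreg}
\delta_0\le\exp\big(-p^2n/(CM^2)\big)+CM^2\exp(-p^2n/2).
\end{equation}
The following is a primal--dual witness argument, as in \cite{rwl}.

\begin{mylemma}\label{lem:support}
If $\mathcal D$ is regular, then $\|\wh\Theta-\Theta^*\|\le\eta$ and $\wt\Theta=\wh\Theta$.
\end{mylemma}
\begin{proof}
By Lemma \ref{lem:dist}(a), the restriction of $F_{\mathcal D}$ has a subgradient at $\Theta^*$ of norm at most $Cp$. Lemma \ref{lem:mono} and (\ref{eq:small}) give $\|\wh\Theta-\Theta^*\|\le Kp\le\eta$, and $\En|\tanh s_i(z;\wh\Theta)|\le C\theta+Kp$ for every $i$. Outside $\mathcal S$, (\ref{eq:grad}) and Lemma \ref{lem:dist}(b) then give
\[
|\En\partial_{\alpha_{ij}}L_z(\wh\Theta)|\le\lambda_2\epsilon/4+C\theta+Kp<\lambda_2\epsilon,\qquad|\En\partial_{\beta_{ik}}L_z(\wh\Theta)|\le C\theta+Kp<\lambda_1\epsilon .
\]
Hence $\wh\Theta$ satisfies the optimality conditions of the unrestricted problem.
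\end{proof}

\subsection{The Exact Rate}
Fix the first $n-1$ examples. Write $F_z$ and $\wh\Theta_z$ for the objective and its minimizer on $\mathcal S$ when the last example is $z$. Let $\tau=1/(\lambda_2+2)$. The last lemma shows that a coded example raises its own margin by order $M^2/n$.

\begin{mylemma}\label{lem:infl}
Suppose the training set with last example $z'$ is regular. Then
\[
\E_{z\sim P_1}\big[\ell_f(z;\wh\Theta_{z'})-\ell_f(z;\wh\Theta_z)\big]\ge\frac{\tau M^2}{4\gamma n}.
\]
\end{mylemma}
\begin{proof}
All vectors are restricted to $\mathcal S$, and expectations are over $z\sim P_1$. Put $\Theta'=\wh\Theta_{z'}$. By (\ref{eq:stab}), the points $\Theta'$, $\wh\Theta_z$ and $\wh\Theta_{\bar z}$ are within $KM/n$ of one another. Their score differences agree to within $KM^2/n\le\theta/10$.

First, we linearize the loss. By Lemmas \ref{lem:margin} and \ref{lem:support}, with probability at least $1-C\eta$, the margin $f$ at $z$ is attained at $\bar y$ for both $\Theta'$ and $\wh\Theta_z$, and lies in $(0,2\theta)\subset(0,\gamma)$. On this event,
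\[
\ell_f(z;\Theta')-\ell_f(z;\wh\Theta_z)=\gamma^{-1}\ip{\Psi(x,y)-\Psi(x,\bar y)}{\wh\Theta_z-\Theta'}.
\]
Both sides always have absolute value at most $KM^2/n$.

Call two outputs from different modules a \emph{cross pair}. Let $\mathbf e_z$ have entry $2y_iy_j$ on each of the $M^2$ cross pairs, and zero elsewhere. It differs from $\Psi(x,y)-\Psi(x,\bar y)$ only on sparse coordinates, hence by at most $C\sqrt M$ in norm. Also $\mathbf e_{\bar z}=-\mathbf e_z$, and $\bar z$ has the same law as $z$. Since $\eta\le\theta$ and $M^{-1/2}\le\theta$, we obtain
\begin{equation}\label{eq:lin}
\E[\ell_f(z;\Theta')-\ell_f(z;\wh\Theta_z)]\ge\frac1{2\gamma}\E\ip{\mathbf e_z}{\wh\Theta_z-\wh\Theta_{\bar z}}-\frac{K\theta M^2}n .
\end{equation}

Next, we construct a direction along which the objective grows slowly. Let $J$ be the set of cross pairs on which $\Theta'$ is at least $\theta/(200M)$. It does not depend on $z$. At most $(200M\eta/\theta)^2$ cross pairs lie outside $J$, so $|J|\ge M^2/2$. Let $H$ equal $\tau\mathbf e_z/n$ on $J$ and zero elsewhere. Then
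\[
\|H\|^2=4\tau^2|J|/n^2,\qquad\ip{\mathbf e_z}H=4\tau|J|/n .
\]
On $J$, the entries of $\wh\Theta_{\bar z}$ are at least $\theta/(200M)-KM/n>2\tau/n$. Thus $F_{\bar z}$ is smooth along the segment from $\wh\Theta_{\bar z}-H$ to $\wh\Theta_{\bar z}+H$, and its derivative along the segment vanishes at the midpoint. As $(\log\cosh)''\le1$,
\[
F_{\bar z}(\wh\Theta_{\bar z}+H)-F_{\bar z}(\wh\Theta_{\bar z})\le\lambda_2\|H\|^2+\frac1{2n}\Big(\sum_{l<n}\|s(z^{(l)};H)\|^2+\|s(\bar z;H)\|^2\Big).
\]
The entries of $H$ are orthogonal in $L^2(P_1)$, so $\E\|s(z^{(l)};H)\|^2=2\|H\|^2$ for $l<n$. By Cauchy--Schwarz, $\|s(\cdot\,;\Theta)\|^2\le2m\|\Theta\|^2$ for every example and every $\Theta$. Since $m\le n$,
\begin{equation}\label{eq:cost}
\E[F_{\bar z}(\wh\Theta_{\bar z}+H)-F_{\bar z}(\wh\Theta_{\bar z})]\le(\lambda_2+2)\|H\|^2=4\tau|J|/n^2 .
\end{equation}

Finally, let $U=L_{\bar z}-L_z$, so that $F_z=F_{\bar z}-U/n$. The inequalities $F_z(\wh\Theta_z)\le F_z(\wh\Theta_{\bar z}+H)$ and $F_{\bar z}(\wh\Theta_z)\ge F_{\bar z}(\wh\Theta_{\bar z})$ give
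\begin{equation}\label{eq:var}
U(\wh\Theta_z)-U(\wh\Theta_{\bar z}+H)\ge-n\big[F_{\bar z}(\wh\Theta_{\bar z}+H)-F_{\bar z}(\wh\Theta_{\bar z})\big].
\end{equation}
Both arguments of $U$ lie in the ball $\|\Theta-\Theta^*\|\le\theta$, at distance at most $KM/n$ from each other. On this ball, (\ref{eq:small}) and the Cauchy--Schwarz bound above give $\|s(\cdot\,;\Theta)\|\le C\theta\sqrt M$. On pairs in $O$, the vector $\nabla U-2\mathbf e_z$ consists only of the $\tanh$ terms of (\ref{eq:grad}), so this part has norm at most $C\theta M$. Its sparse part has norm at most $C\sqrt M\le C\theta M$. The left side of (\ref{eq:var}) is therefore at most
\[
2\ip{\mathbf e_z}{\wh\Theta_z-\wh\Theta_{\bar z}-H}+K\theta M^2/n .
\]
Taking expectations and using (\ref{eq:cost}), we get
\[
2\,\E\ip{\mathbf e_z}{\wh\Theta_z-\wh\Theta_{\bar z}}\ge\frac{8\tau|J|-4\tau|J|-K\theta M^2}n\ge\frac{(2\tau-K\theta)M^2}n .
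\]
The right side of (\ref{eq:lin}) is thus at least $(\tau/(2\gamma)-K\theta)M^2/n$. Since $K$ does not depend on $\theta$, the lemma follows.
\end{proof}

We can now prove the main theorem. Let $\Gamma(m,n)$ be the supremum of $\E[\mathcal R_f-\wt{\mathcal R}_f]$ over all feature dimensions and all distributions with at most $m$ labels.

\begin{mytheorem}\label{th:main}
For all $\lambda_1,\lambda_2>0$ there is $\epsilon_0>0$ with the following property. For every $\gamma>0$ and $0<\epsilon\le\epsilon_0$, there are $c>0$ and $m_0$ such that, for all $m,n\ge m_0$,
\[
c\,\min\Big\{1,\frac{m^2}n\Big\}\le\Gamma(m,n)\le\min\Big\{1,\ \frac4{\gamma n}\Big(\frac m{\lambda_1}+\frac{2m(m-1)}{\lambda_2}\Big)\Big\}.
\]
The lower bound already holds with $D=15$.
\end{mytheorem}
\begin{proof}
The upper bound is Theorem \ref{th:upper}. For the lower bound, we use the distribution $P$. By Lemma \ref{lem:support}, the expected gaps of $\wt\Theta$ and $\wh\Theta$ differ by at most $2\delta_0$. We evaluate the gap of $\wh\Theta$ by (\ref{eq:ghost}).

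Suppose $z$ comes from $P_0$. The loss difference can be negative only if $y$ is the unique prediction of $\wh\Theta_{z'}$ at $x$. By Lemma \ref{lem:dist}(c), this has probability at most $4^{-M}$. By (\ref{eq:stab}), the difference is always at least $-KM^2/n$.

Suppose $z$ comes from $P_1$. We use Lemma \ref{lem:infl} when the training set ending in $z'$ is regular, and the lower bound $-1$ otherwise. Altogether,
\[
\E[\mathcal R_f-\wt{\mathcal R}_f]\ge\Big(\frac{p(1-\delta_0)\tau}{4\gamma}-K4^{-M}\Big)\frac{M^2}n-3\delta_0 .
\]
By (\ref{eq:irreg}), $\delta_0n/M^2\to0$ as $n/M^2\to\infty$, uniformly in $M$. Hence the right side is at least $p\tau M^2/(8\gamma n)$ once $M$ and $n/M^2$ exceed a constant $M_0$.

Given $m$ and $n$, let $M$ be the largest power of $64$ with $CM\le m$ and $M_0M^2\le n$. Then $M$ is at least a constant multiple of $\min\{m,\sqrt n\}$, and $M\ge M_0$ if $m_0$ is large enough. This proves the theorem.
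\end{proof}

\noindent\textbf{Remark 2} Integrating (\ref{eq:claim}) over $\delta$ would give $\Gamma(m,n)=\mathcal O(n^{-1/2})$. By Theorem \ref{th:main}, this order holds if and only if $m=\mathcal O(n^{1/4})$. The worst-case gap tends to zero if and only if $m=o(\sqrt n)$. Theorem \ref{th:main} does not use (\ref{eq:nn}).

\noindent\textbf{Remark 3} Some upper limit on $\epsilon$ is necessary. If $\lambda_1\epsilon\ge2$, then $\wt\beta=0$, the vectors $y$ and $-y$ always tie, and the loss is identically $1$.

\section{Conclusion}
We have shown that the generalization gap of CorrLog under the joint ramp loss is of order $\min\{1,m^2/n\}$ in the worst case, for every small positive $\ell_1$ weight and even with fifteen features. The label-independent bound of \cite{li} is therefore false as stated. Independence of $m$ does hold for the same estimator when the empirical margin is measured per flipped label. We have not determined the exact rate for $\epsilon=0$ with fixed $\lambda_2$, nor whether the exponential constant in (\ref{eq:free1}) is necessary.

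\end{document}
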